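\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}_P}
\newcommand{\Sv}{\Sigma_{\rm v}}
\newcommand{\su}{\sigma_{\rm u}}
\newcommand{\ms}[1]{\|#1\|_{\rm ms}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\up}{up}

\title{\bf On the Minimax Implicit Model Error in Data-Driven Predictive Control of Linear Gaussian Systems, with or without Time Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately $N$ experiments of length $T$, started from rest and corrupted by Gaussian noise, determine the input-output model behind a data-driven predictive controller. For single-input single-output time-invariant systems, Krishnan and Pasqualetti bounded the squared Frobenius error of the model implicit in the direct design by order $T^2/N$. We consider systems with $n\le T$ states, $m$ inputs, $p$ outputs and a known period $P$. Pooling the data and solving two semidefinite programs reduces the error to order $n\big((m+p)P+\log(T/n)\big)/N$, times a noise-to-excitation ratio, with an exponential tail. The case $P=1$ is time invariance. The case $P=T$ allows arbitrary time variation, and the rate is then $n(m+p)T/N$, with no logarithmic factor. No stability assumption is made. The design uses an upper bound on the norm of the output noise covariance, and $\log T$ replaces $\log(T/n)$ when $n$ is unknown. For $n\ge2$ and white Gaussian inputs, once $N$ is large enough to ensure excitation, no direct or indirect method improves this rate in the worst case. The design is biased, and we show that bias is necessary for $P=1$ and $P=T$. The main tool is a Bernstein-type inequality for time-varying systems.
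\end{abstract}

\section{Introduction}\label{sec:intro}
Direct data-driven control is attractive because it requires no choice of model order. The analysis in~\cite{KP} attaches a price to this convenience, namely an error that grows quadratically with the control horizon, and calls for a comparison with indirect methods that does not depend on particular techniques. This paper determines how much of that price is unavoidable.

The plant is the stochastic linear system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+e_t,\qquad x_0=0,
\end{equation}
with $x_t\in\real^n$, $u_t\in\real^m$, $y_t\in\real^p$, and with centered, jointly Gaussian noise $(w_t,e_t)$. The matrices $A_t,B_t,C_t$ are unknown and have a known period $P\in\{1,\dots,T\}$. Over a horizon of length $T$, the choice $P=T$ is no restriction. The setting of~\cite{KP} has $P=1$ and $e_t=0$.

With $\mathbf u=(u_0,\dots,u_{T-1})$ and $\mathbf y=(y_1,\dots,y_T)$, we have
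\[
\mathbf y=\G\mathbf u+\mathbf v,\qquad \mathbf v\sim\mathcal N(0,\Sv),\qquad
\G_{tj}=\begin{cases}C_tA_{t-1}\cdots A_{j+1}B_j,& j<t,\\ 0,& j\ge t.\end{cases}
\]
Given $\mathcal Q,\mathcal R\succ0$ and a reference $\mathbf y_{\rm ref}$, the control task is
\begin{equation}\label{eq:task}
\min_{\mathbf u\in\real^{mT}}\ \E\big[\mathbf u^\top\mathcal Q\mathbf u+(\mathbf y-\mathbf y_{\rm ref})^\top\mathcal R(\mathbf y-\mathbf y_{\rm ref})\big].
\end{equation}
The data are the inputs $U\in\real^{mT\times N}$ and outputs $Y=\G U+V$ of $N$ experiments. The columns of $V$ are independent copies of $\mathbf v$, independent of $U$.

When $\Sigma^N_{\rm uu}=UU^\top/N$ is invertible, the direct design of~\cite{KP} implicitly uses the model $YU^\dagger$, with error $\Delta_{\rm direct}=VU^\dagger$. For $m=p=1$, Theorem~II.2 of~\cite{KP} states that $\E\Delta_{\rm direct}=0$ and that, with probability at least $1-\delta$,
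\begin{equation}\label{eq:KP}
\|\Delta_{\rm direct}\|_F^2\le\frac{T^2}{N\delta}\cdot\frac{\sigma_{\rm w}\su}{\sigma_{\min}^2(\Sigma^N_{\rm uu})},
\end{equation}
where $\su$ is the input variance and $\sigma_{\rm w}=\max_t\mathrm{Var}(v_t)$. A sharper analysis cannot remove the factor $T^2$, because
$\E[\|\Delta_{\rm direct}\|_F^2\mid U]=\tr(\Sv)\tr((\Sigma^N_{\rm uu})^{-1})/N$.
A better rate therefore requires a different implicit model.

\medskip\noindent\textbf{Contributions.}
We construct, by convex optimization, a filtered implicit model whose squared error is, for $n\le T$ and with probability at least $1-\delta$, at most a universal constant times
\begin{equation}\label{eq:rate}
\frac{\gamma}{N\kappa}\Big(n(m+p)P+n\log\frac Tn+\log\frac1\delta\Big).
\end{equation}
Here $\gamma$ is a known bound on $\|\Sv\|$, and $\kappa\ge\sigma_{\min}(\Sigma^N_{\rm uu})$ is an excitation level computed from $U$, which must be positive. If $n$ is unknown, $\log T$ replaces $\log(T/n)$. We assume neither stability, controllability nor observability.

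For a fixed stable system in the setting of~\eqref{eq:KP}, this turns $T^2/\delta$ into $n\log(eT/n)+\log(1/\delta)$. The same theorem covers multivariable, periodic and arbitrarily time-varying systems. For $n\ge2$ and white Gaussian inputs, we prove a lower bound of the form~\eqref{eq:rate}, with $\su$ in place of $\kappa$, for every period and every estimator. The two bounds match under an explicit condition on $N$. We also show that, for $P=1$ and $P=T$, the unbiasedness in~\cite{KP} must be given up to reach this rate.

\medskip\noindent\textbf{Related work.}
The link between Data-Enabled Predictive Control~\cite{CLD} and least squares predictors is studied in~\cite{FL}. Recent papers examine the value of structure in such predictors~\cite{RKK,SLPM} and lower bounds for state feedback designs~\cite{He}.

For time-invariant systems, least squares with Toeplitz structure is analyzed in~\cite{ZL,DMR}, and Hankel nuclear norm penalties in~\cite{SOF,DM}. The first two steps of our design are periodic versions of these methods. The closest rates we know of are due to Lee~\cite{Lee} and Ostrovskii~\cite{Ost}. From one trajectory of length $M$ of a stable system of known order, Lee estimates $L$ lags with squared $\mathcal H_2$ error of order $n(m+p+\log L)\log L/M$, up to noise and truncation terms. With $L=T$ and $M=NT$, this corresponds to $n(m+p+\log T)\log T/N$ in our normalization. Ostrovskii denoises a scalar recurrent sequence of order $n$ and length $T$ with complexity $(n\log(eT)+\log(1/\delta))\log^2(en)\log(eT/n)$. These observation models differ from ours. Both analyses rely on time invariance and pay separately for each of logarithmically many time scales. The bound~\eqref{eq:rate} does neither.

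Time-varying systems can be identified from repeated experiments~\cite{VY} or controlled directly from data~\cite{NM}, and their matrices $\G$ have off-diagonal blocks of low rank~\cite{DV}. For a related matrix class, \cite{Amsel} gives an approximation algorithm with a logarithmic loss. We are not aware of an earlier determination of the minimax error for partially observed periodic or time-varying systems.

Several of our ingredients are borrowed. The idea of fitting a filter by convex programming, and using that its residual still has low order, comes from adaptive denoising~\cite{HJNO,Ost}. We relax projectors as in~\cite{Vu}, partition matrices as in~\cite{Hack}, and use a lossless system attached to $\G$ as in~\cite{DV}. Lemma~\ref{lem:bern} is a time-varying counterpart of an inequality of Pekarskii for rational functions~\cite{Pek}. Its proof uses matrix analogues of one half of Peller's trace class criterion~\cite{Peller} and of Bony's paraproduct~\cite{Bony}. What we add is this inequality, the convex penalty~\eqref{eq:Gamma} that makes it usable by an algorithm, and the resulting sharp rates.

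\section{Data-driven control design}\label{sec:design}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The notation $a\lesssim b$ means that $a$ is at most a universal constant times $b$.

The objective in~\eqref{eq:task} equals $J(\mathbf u)+\tr(\mathcal R\Sv)$, where
\[
J(\mathbf u)=\mathbf u^\top\mathcal Q\mathbf u+(\G\mathbf u-\mathbf y_{\rm ref})^\top\mathcal R(\G\mathbf u-\mathbf y_{\rm ref}).
\]
As in~\cite{KP}, a data-driven design replaces $\G$ by an estimate $\widehat\G$ and applies the resulting minimizer $\widehat{\mathbf u}$. The model error $\Delta=\widehat\G-\G$ controls the loss in performance.

\begin{lemma}[\textbf{\emph{Suboptimality gap}}]\label{lem:gap}
For every $\widehat\G$,
\[
J(\widehat{\mathbf u})-\min J\le\|\mathcal R\|\,\|\mathcal Q^{-1}\|\,J(0)\,\|\Delta\|^2 .
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:gap}. Since $\|\Delta\|\le\|\Delta\|_F$, the upper bounds below also bound the gap.

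\subsection{Direct data-driven control with a filtered implicit model}
\emph{Order and levels.} We consider block matrices whose block rows and columns are indexed by the times $0,\dots,T$. Block sizes are arbitrary and may be zero; for $\G$, row $0$ and column $T$ are empty. Block row $t$ of $X$ is denoted by $X_t$. We call $X$ \emph{causal} if $X_{tj}=0$ for $j\ge t$.

For $1\le c\le T$, let $H_c(X)$ be the submatrix with rows $t\ge c$ and columns $j<c$. The \emph{order} of a causal matrix is $\max_c\operatorname{rank}H_c(X)$. The matrix $H_c(\G)$ factors through the state $x_c$, so $\G$ has order at most $n$.

For $j<t$, define the \emph{level}
\[
\lev(t,j)=\min\big\{\ell\ge0:\ \lfloor t/2^\ell\rfloor-\lfloor j/2^\ell\rfloor\le1\big\}.
\]
Positions of level $\ell$ have a lag $t-j$ comparable to $2^\ell$. Let $X^{(\ell)}$ retain the blocks of $X$ of level $\ell$ and vanish elsewhere. For causal $Z$, define the multiscale norm
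\[
\ms{Z}=\max_{\ell\ge0}\,2^{-\ell/2}\|Z^{(\ell)}\|.
\]

\begin{lemma}[\textbf{\emph{Bernstein-type inequality}}]\label{lem:bern}
Let $F$ and $Z$ be causal matrices with the same block sizes. If $F$ has order at most $n$, then
\[
|\langle Z,F\rangle|\le5\sqrt{240\,nT}\ \ms{Z}\,\|F\|_F .
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:bern}. Bounding each level separately would give $nT\log T$ in place of $nT$. The gain comes from the fact that all levels share the same $n$ states.

\medskip
The design has three steps and one parameter $\theta>0$.

\medskip\noindent\emph{Step 1: pooling.} Let $\V$ be the space of causal matrices with the block sizes of $\G$ that satisfy $X_{t+P,j+P}=X_{tj}$ whenever both blocks exist. Then $\G\in\V$. Set
\[
\kappa=\min_{0\ne X\in\V}\frac{\|XU\|_F^2}{N\|X\|_F^2},\qquad
\widetilde\G=\arg\min_{X\in\V}\|Y-XU\|_F .
\]
By definition, $\kappa\ge\sigma_{\min}(\Sigma^N_{\rm uu})$.

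\medskip\noindent\emph{Step 2: long lags.} Long lags occur rarely in the data and need a preliminary correction. Let $T'=\lceil T/2\rceil$, and let $\mathsf K(X)$ be the corner of $X$ with rows $t>T-T'$ and columns $j<T'$. It is a submatrix of $H_{T'}(X)$ and contains every position of lag greater than $T/2$. Compute
\begin{equation}\label{eq:corner}
\overline K=\arg\min_{K\in\mathsf K(\V)}\ \tfrac12\|\mathsf K(\widetilde\G)-K\|_F^2+\theta\|K\|_* .
\end{equation}
Let $\overline\G$ agree with $\overline K$ at lags greater than $T/2$, and with $\widetilde\G$ elsewhere.

\medskip\noindent\emph{Step 3: filtering.} A system of order $n$ remembers at most $n$ linear combinations of its past inputs. Suppose that $D_s$ projects onto the input directions that it discards after time $s$. Then $\G_tD_s=0$ for $s<t$, so those components of $\overline\G_t$ are pure error. We learn a convex relaxation of these projectors.

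A \emph{schedule} is a tuple $D=(D_0,\dots,D_T)$ of positive semidefinite matrices on the input space $\real^{mT}$ such that $\sum_sD_s=I$, and $D_s$ vanishes outside the block rows and columns $j\le s$. Let $E_{s\ell}$ be the coordinate projector onto the blocks $j<s$ with $\lev(s,j)=\ell$. Define the convex function
\begin{equation}\label{eq:Gamma}
\Gamma(D)=\sum_{\ell,k\ge0}2^{(\ell+k)/2}\Big\|\sum_{s=0}^TE_{s\ell}D_sE_{sk}\Big\|_* .
\end{equation}
Let $\widehat D$ be a solution of
\begin{equation}\label{eq:sdp}
\min_{\text{schedules }D}\ \sum_{t=1}^T\sum_{s<t}\tr\big(\overline\G_tD_s\overline\G_t^\top\big)+\frac{200\,\theta^2}{T}\,\Gamma(D).
\end{equation}
The \emph{filtered implicit model} has block rows $\widehat\G_t=\overline\G_t\sum_{s\ge t}\widehat D_s$.

Problems~\eqref{eq:corner} and~\eqref{eq:sdp} are semidefinite programs of size polynomial in $m$, $p$ and $T$. The design is direct in the sense that it identifies no state-space or kernel representation and imposes no model order.

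\begin{theorem}[\textbf{\emph{Filtered implicit model}}]\label{thm:main}
Let System~\eqref{eq:sys} have $n$ states and period $P$. Fix inputs $U$ with $\kappa>0$, a positive number $\gamma\ge\|\Sv\|$, and $1\le r\le\min\{n,T\}$. Set
\[
\Lambda_r=(m+p)P+\log\frac Tr,\qquad \theta=216\sqrt{\frac{\gamma\Lambda_r}{N\kappa}}.
\]
There is a universal constant $c_1$ such that, conditionally on $U$, the error $\Delta=\widehat\G-\G$ satisfies
\begin{align*}
&\text{(i)}\quad \|\E\Delta\|_F^2\le\E\|\Delta\|_F^2\le\frac{c_1\gamma}{N\kappa}\,n\Lambda_r,\\
&\text{(ii)}\quad \mathbb P\Big\{\|\Delta\|_F^2>\frac{c_1\gamma}{N\kappa}\Big(n\Lambda_r+\log\frac1\delta\Big)\Big\}\le\delta\quad\text{for all }\delta\in(0,1).
\end{align*}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}. For $n\le T$, the choice $r=n$ gives~\eqref{eq:rate}. The choice $r=1$ requires no knowledge of $n$. It gives the same rate whenever $n\le\sqrt T$ or $(m+p)P\ge\log T$, and in particular for $P=T$.

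The number $\gamma$ can be taken from the data when $UU^\top$ is invertible and $N'=N-mT\ge pT$. Given $U$, the residual $Y(I-U^\dagger U)=V(I-U^\dagger U)$ is independent of $\widetilde\G$. Its norm is distributed as $\|\Sv^{1/2}Z\|$, where $Z$ is a $pT\times N'$ standard Gaussian matrix. Standard tail bounds for $\|Z\|$ and for a $\chi^2_{N'}$ variable then show that $4\|Y(I-U^\dagger U)\|^2/N'$ lies between $\|\Sv\|$ and $36\|\Sv\|$ with probability at least $1-2e^{-N'/8}$.

The hypothesis of~\eqref{eq:KP} forces $N\ge mT$. For short periods, far fewer experiments make $\kappa$ large.

\begin{lemma}[\textbf{\emph{Excitation}}]\label{lem:exc}
Let the inputs be i.i.d.\ $\mathcal N(0,\su I_m)$ and let $0<\delta\le1/2$. There is a universal constant $c_2$ such that $\kappa\ge\su/2$ with probability at least $1-\delta$ whenever
\[
N\ge c_2\min\Big\{mT+\log\frac1\delta,\ \ mP\log(eT)\log\frac{mT}\delta\Big\}.
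\]
\end{lemma}
\noindent The proof, an application of standard matrix concentration, is in Appendix~\ref{app:exc}.

\subsection{Limits for direct and indirect data-driven control}
We now allow $\widehat\G$ to be any measurable function of $(U,Y)$. This includes every indirect method, even one that is given $n$, $P$ and $\Sv$ and has unlimited computing power. Let $\mathcal S$ be the set of systems~\eqref{eq:sys} with $n$ states, period $P$ and $\Sv=\gamma I$.

\begin{theorem}[\textbf{\emph{Lower bounds}}]\label{thm:lower}
Let $2\le n\le\min\{m,p\}T$, $r=\min\{n,T\}$ and $N\ge1$, and let the inputs be i.i.d.\ $\mathcal N(0,\su I_m)$. There is a universal constant $c_3>0$ such that the following hold.

(i) For every estimator and every $0<\delta\le1/8$, some system in $\mathcal S$ satisfies
\[
\mathbb P\Big\{\|\Delta\|_F^2\ge\frac{c_3\gamma}{N\su}\Big(n\Lambda_r+\log\frac1\delta\Big)\Big\}\ge\delta .
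\]

(ii) If $\E\Delta=0$ for every system in $\mathcal S$, then at $\G=0$,
\[
\E\|\Delta\|_F^2\ge\frac{\gamma\,mp}{N\su}\Big\lfloor\frac{T-1}2\Big\rfloor .
\]
If moreover $P=T$, the last factor can be replaced by $T(T+1)/2$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower}. It uses white measurement noise, which can also be generated by $p$ additional states driven by process noise. For $m=p=1$ and $n\ge3$, part (i) therefore remains true, with a different constant, when $e_t=0$.

\section{A comparison of direct, unbiased and filtered designs}
In the setting of~\eqref{eq:KP}, with $n\le T$, take $r=n$ and $\gamma=\|\Sv\|$. With probability at least $1-\delta$, Theorem~\ref{thm:main} gives
\[
\|\Delta\|_F^2\lesssim\frac{n\log(eT/n)+\log(1/\delta)}{N}\cdot\frac{\|\Sv\|}{\sigma_{\min}(\Sigma^N_{\rm uu})}.
\]
Since $\|\Sv\|\le T\sigma_{\rm w}$ and $n\log(eT/n)\le T$, the dependence on the horizon is never worse than in~\eqref{eq:KP}. For a fixed stable system with i.i.d.\ process noise, $\|\Sv\|$ is bounded in $T$, and the dependence is logarithmic.

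The table below lists the order of the squared error in units of $\gamma/(N\su)$. It assumes white noise, white Gaussian inputs, $2\le n\le T$, and enough experiments to excite each design.

\begin{center}
\begin{tabular}{lcc}
\toprule
& Time-invariant ($P=1$) & Time-varying ($P=T$)\\
\midrule
Implicit model $YU^\dagger$ of~\cite{KP} & $mpT^2$ & $mpT^2$\\
Pooled model $\widetilde\G$ & $mpT$ & $mpT^2$\\
Lower bound if unbiased ($T\ge3$) & $mpT$ & $mpT^2$\\
Filtered model $\widehat\G$ & $n(m+p+\log(T/n))$ & $n(m+p)T$\\
Lower bound for all estimators & $n(m+p+\log(T/n))$ & $n(m+p)T$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The second row is the order of $\dim\V$; see~\eqref{eq:cov}. For time-varying systems, the quadratic rate of~\cite{KP} is thus the best available to an unbiased estimator. Allowing a bias, which vanishes as $N\kappa$ grows, makes the rate linear.

The study~\cite{KP} found two regimes, with its indirect design preferable on small datasets and its direct design on large ones. In terms of worst-case model error, this tradeoff is not intrinsic. Throughout the range of Lemma~\ref{lem:exc}, no indirect method improves on the filtered design with $r=\min\{n,T\}$ by more than a universal factor.

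\section{Concluding remarks}
We have determined, up to universal constants, the minimax error of the model used in data-driven predictive control, for every period from time invariance to arbitrary time variation. The optimality concerns the Frobenius error, in the worst case under a bound on $\|\Sv\|$ and under the conditions of Lemma~\ref{lem:exc} and Theorem~\ref{thm:lower}. We do not claim it for the suboptimality gap or for each individual noise covariance. Our constants are large and~\eqref{eq:sdp} is expensive for long horizons, so practical tuning and faster solvers remain to be developed.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
Rescale inputs by $\mathcal Q^{1/2}$ and outputs by $\mathcal R^{1/2}$. This replaces $\Delta$ by $\mathcal R^{1/2}\Delta\mathcal Q^{-1/2}$, so it suffices to treat $\mathcal Q=I$ and $\mathcal R=I$.

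Let $\mathbf z=\mathbf y_{\rm ref}-\widehat\G\widehat{\mathbf u}$. Optimality of $\widehat{\mathbf u}$ gives $\widehat{\mathbf u}=\widehat\G^\top\mathbf z$ and $\|\widehat{\mathbf u}\|^2+\|\mathbf z\|^2\le J(0)$. With $M=[\,I\ \ \G^\top]$,
\[
g:=\tfrac12\nabla J(\widehat{\mathbf u})=\Delta^\top\mathbf z-\G^\top\Delta\widehat{\mathbf u}
=M\begin{bmatrix}\Delta^\top\mathbf z\\-\Delta\widehat{\mathbf u}\end{bmatrix}.
\]
Since $M^\top(MM^\top)^{-1}M$ is an orthogonal projector,
\[
J(\widehat{\mathbf u})-\min J=g^\top(MM^\top)^{-1}g\le\|\Delta^\top\mathbf z\|^2+\|\Delta\widehat{\mathbf u}\|^2\le\|\Delta\|^2J(0).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:bern}}\label{app:bern}
Block sizes are arbitrary in this appendix. Schedules act on the domain of the causal matrix under consideration.

\medskip\noindent\emph{1) Geometry of the levels.}
Level $0$ consists of the positions $(j+1,j)$, which we call tiles of size $h=1$. For $\ell\ge1$, let $h=2^{\ell-1}$ and $I_b=[bh,(b+1)h)\cap\{0,\dots,T\}$. Level $\ell$ is the union of the tiles $I_{b+2}\times I_b$ for all $b\ge0$ and $I_{b+3}\times I_b$ for even $b$. Within each of these two families, tiles have disjoint rows and disjoint columns. Hence
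\begin{equation}\label{eq:tile}
\|X^{(\ell)}\|\le2\max\{\text{norms of the tiles of $X$ at level }\ell\}\le2\|X\|.
\end{equation}
For $j<s<t$, we also have
\begin{equation}\label{eq:tri}
\max\{\lev(t,s),\lev(s,j)\}\le\lev(t,j)\le1+\max\{\lev(t,s),\lev(s,j)\}.
\end{equation}
Both inequalities follow from the definition, because $a-b\le2$ implies $\lfloor a/2\rfloor-\lfloor b/2\rfloor\le1$ for integers $a,b$.

\medskip\noindent\emph{2) A nuclear norm inequality.} We claim that every block matrix $X$ satisfies
\begin{equation}\label{eq:pinch}
\sum_{\ell\ge0}2^\ell\|X^{(\ell)}\|_*\le17\sum_{c=1}^T\|H_c(X)\|_* .
\end{equation}
We use the standard fact that the nuclear norms of submatrices with disjoint rows and disjoint columns sum to at most the nuclear norm of the whole matrix.

The block $X_{c,c-1}$ lies in $H_c(X)$, so level $0$ contributes at most $\sum_c\|H_c(X)\|_*$. For $\ell\ge1$, let $X_{[\ell,b]}$ be the submatrix formed by the one or two tiles with columns $I_b$. If it is nonempty, assign to it the indices
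\[
c=(b+1)h+i,\qquad 0\le i<h,\quad i+1>h/4,\quad h-i>h/4 .
\]
There are at least $h/2=2^\ell/4$ of them. For each such $c$, every row $t$ and column $j$ of $X_{[\ell,b]}$ satisfies
\[
h/4<t-c<3h,\qquad h/4<c-j<3h .
\]
In particular, $1\le c\le T$ and $X_{[\ell,b]}$ is a submatrix of $H_c(X)$.

A given $c$ is assigned to at most one submatrix per level. Those whose levels are congruent modulo $4$ have disjoint rows and columns. The nuclear norms of all submatrices to which $c$ is assigned therefore sum to at most $4\|H_c(X)\|_*$. Summing over $c$ bounds the contribution of the levels $\ell\ge1$ by $16\sum_c\|H_c(X)\|_*$, which proves~\eqref{eq:pinch}.

\medskip\noindent\emph{3) A schedule for a matrix of low order.}
For a schedule $D$, let $\Theta$ be the matrix with block rows $\Theta_s=D_s^{1/2}$. Then
\[
\Theta^\top\Theta=I,\qquad \Theta_{sj}=0\ \text{ for }j>s,\qquad
\Gamma(D)=\sum_{\ell,k}2^{(\ell+k)/2}\|\Theta^{(\ell)\top}\Theta^{(k)}\|_* .
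\]
Write $\low(X)$ for the part of $X$ strictly below the block diagonal, and $\up(X)=X-\low(X)$. We claim that every causal $F$ of order at most $n$ admits a schedule with
\begin{equation}\label{eq:oracle}
\low(F\Theta^\top)=0,\qquad\Gamma(D)\le240\,nT .
\end{equation}

For $1\le t\le T$, let $\Pi_t$ be the orthogonal projector onto
\[
\{u:\ u_j=0\text{ for all }j\ge t,\ \ (Fu)_s=0\text{ for all }s\ge t\}.
\]
Set $\Pi_0=0$ and $\Pi_{T+1}=I$. These subspaces increase with $t$, so $D_s=\Pi_{s+1}-\Pi_s$ defines a schedule. We have $F_t\Pi_t=0$ and $D_s\preceq\Pi_t$ for $s<t$, which gives $\low(F\Theta^\top)=0$.

The matrix $H_c(\Theta)^\top H_c(\Theta)$ is the restriction of $\sum_{s\ge c}D_s=I-\Pi_c$ to the blocks $j<c$. This is the projector onto the row space of $H_c(F)$, so $\|H_c(\Theta)\|_*\le n$. Using~\eqref{eq:tile}, \eqref{eq:pinch} and $\sum_{\ell\le k}2^{\ell/2}\le3.5\cdot2^{k/2}$, we obtain
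\[
\Gamma(D)\le2\sum_k\sum_{\ell\le k}2^{(\ell+k)/2}\|\Theta^{(\ell)}\|\,\|\Theta^{(k)}\|_*
\le14\sum_k2^k\|\Theta^{(k)}\|_*\le238\,nT .
\]

\medskip\noindent\emph{4) Splitting a product.} We claim that, for every causal $Z$ and \emph{every} schedule $D$,
\begin{equation}\label{eq:split}
Z\Theta^\top=X+Z',\qquad\|X\|_F\le5\sqrt{\Gamma(D)}\,\ms Z,\qquad Z'\text{ causal},\qquad\ms{Z'}\le10\ms Z .
\end{equation}
By homogeneity, assume $\ms Z=1$. Let $\Theta^{\rm d}$ be the block diagonal of $\Theta$, and set
\[
Z^{\le k}=\sum_{0\le\ell\le k}Z^{(\ell)},\qquad\Theta^{\le k}=\Theta^{\rm d}+\sum_{0\le\ell\le k}\Theta^{(\ell)} .
\]
Then $Z\Theta^\top=X+Z'$ with
\[
X=\sum_{k\ge0}Z^{\le k+1}\,\Theta^{(k)\top},\qquad
Z'=\sum_{\ell\ge0}Z^{(\ell)}\big(\Theta^{\le\ell-2}\big)^\top .
\]
Since $\|Z^{\le k+1}\|\le5\cdot2^{k/2}$, duality of the spectral and nuclear norms gives
\[
\|X\|_F^2=\sum_{\ell,k}\tr\Big(Z^{\le\ell+1}\,\Theta^{(\ell)\top}\Theta^{(k)}\,(Z^{\le k+1})^\top\Big)\le25\,\Gamma(D).
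\]

For $k\ge0$, the matrix $\Theta^{\le k}$ consists of the diagonal and first subdiagonal of $\Theta$ in the partition of time into intervals of length $2^k$. For $k<0$ it equals $\Theta^{\rm d}$. Thus $\|\Theta^{\le k}\|\le2$, and the $\ell$th summand of $Z'$ has norm at most $2\cdot2^{\ell/2}$.

Suppose that block $(t,s)$ of this summand is nonzero. Then there is $j<t$ with $\lev(t,j)=\ell$ such that either $s=j$, or $s>j$ and $\lev(s,j)\le\ell-2$. In both cases, \eqref{eq:tri} forces $s<t$ and $\lev(t,s)\in\{\ell-1,\ell\}$. Hence $Z'$ is causal, and only the summands $\ell=i$ and $\ell=i+1$ contribute to its level $i$. By~\eqref{eq:tile},
\[
\|Z'^{(i)}\|\le4(1+\sqrt2)\,2^{i/2}\le10\cdot2^{i/2},
\]
which proves~\eqref{eq:split}.

\medskip\noindent\emph{5) Conclusion.} Apply~\eqref{eq:split} with the schedule in~\eqref{eq:oracle}. The matrix $Z'$ is causal and $\low(F\Theta^\top)=0$, so
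\[
\langle Z,F\rangle=\langle Z\Theta^\top,F\Theta^\top\rangle=\langle X,F\Theta^\top\rangle .
\]
The Cauchy--Schwarz inequality and $\|F\Theta^\top\|_F=\|F\|_F$ complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first bound $\Delta$ deterministically, and then estimate the two noise terms in the bound.

\medskip\noindent\emph{1) The filtering step.} Suppose that $\overline\G-\G=\mathcal E=Z+W$, where $Z$ and $W$ are causal, $\ms Z\le\theta/\sqrt T$ and $\|W\|_F\le\beta$. We claim that
\begin{equation}\label{eq:det}
\|\Delta\|_F\le3100\,\theta\sqrt n+4\beta .
\end{equation}
Let $\Theta$ correspond to $\widehat D$, and set
\[
F=\low(\G\Theta^\top),\qquad f=\|F\|_F,\qquad\rho=5\theta\sqrt{\Gamma(\widehat D)/T},\qquad\rho_0=5\theta\sqrt{240\,n}.
\]
The rows $s<c$ of $\Theta$ vanish on the columns $j\ge c$. Hence $H_c(F)$ equals $H_c(\G)$ times a matrix, and $F$ has order at most $n$. Apply~\eqref{eq:split} to $Z$, and Lemma~\ref{lem:bern} to the pair $Z',F$. This gives
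\begin{equation}\label{eq:two}
\|\up(\mathcal E\Theta^\top)\|_F\le\rho+\beta,\qquad
|\langle F,\mathcal E\Theta^\top\rangle|\le(\rho+b)f,\qquad\text{where }b=10\rho_0+\beta .
\end{equation}

The objective of~\eqref{eq:sdp} at $\widehat D$ is $\|F+\low(\mathcal E\Theta^\top)\|_F^2+8\rho^2$. At the schedule that~\eqref{eq:oracle} provides for $\G$, it is at most $\|\mathcal E\|_F^2+8\rho_0^2$. Moreover, $\|\mathcal E\|_F^2=\|\low(\mathcal E\Theta^\top)\|_F^2+\|\up(\mathcal E\Theta^\top)\|_F^2$. Optimality of $\widehat D$ and~\eqref{eq:two} therefore give
\begin{align*}
f^2+8\rho^2&\le(\rho+\beta)^2+2(\rho+b)f+8\rho_0^2\\
&\le6\rho^2+\tfrac12f^2+4b^2+2\beta^2+8\rho_0^2 .
\end{align*}
It follows that $f^2+4\rho^2\le12b^2$.

Finally, $\widehat\G=\up(\overline\G\Theta^\top)\Theta$ and $\G=\G\Theta^\top\Theta$, so $\Delta=(\up(\mathcal E\Theta^\top)-F)\Theta$. Thus
\[
\|\Delta\|_F^2\le(\rho+\beta)^2+f^2\le14b^2 .
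\]
This implies~\eqref{eq:det}, because $40\rho_0\le3100\,\theta\sqrt n$.

\medskip\noindent\emph{2) The long-lag step.} Let $\Xi=\widetilde\G-\G$, and let $\Xi^{\rm near}$ be its part at lags at most $T/2$. Let $\Pi$ be the orthogonal projector onto $\mathsf K(\V)$. Define
\[
\beta_1=\min_{Z\text{ causal},\ \ms Z\le\theta/\sqrt T}\|\Xi^{\rm near}-Z\|_F,\qquad
\beta_2=\min_{\|Z\|\le\theta}\|\mathsf K(\Xi)-\Pi Z\|_F .
\]
We use the standard argument for nuclear norm penalties~\cite{NW}. The matrix $K=\mathsf K(\G)$ has rank at most $n$, and $M=\overline K-K$ belongs to $\mathsf K(\V)$. Comparing the objective of~\eqref{eq:corner} at $\overline K$ and at $K$ gives
\[
\tfrac12\|M\|_F^2\le\beta_2\|M\|_F+\theta\big(\|M\|_*+\|K\|_*-\|K+M\|_*\big).
\]
Write $M=M_1+M_2$, where $M_2$ is the projection of $M$ onto the matrices whose row and column spaces are orthogonal to those of $K$. Then $\operatorname{rank}M_1\le2n$ and $\|K+M_2\|_*=\|K\|_*+\|M_2\|_*$. The term in parentheses is thus at most $2\|M_1\|_*\le2\sqrt{2n}\,\|M\|_F$, and so $\|M\|_F\le2\beta_2+6\theta\sqrt n$.

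We may now apply~\eqref{eq:det} with $\beta=\beta_1+\|M\|_F$, and obtain
\begin{equation}\label{eq:master}
\|\Delta\|_F\le3124\,\theta\sqrt n+4\beta_1+8\beta_2 .
\end{equation}

\medskip\noindent\emph{3) Gaussian preliminaries.} The error $\Xi$ is the image of $V$ under the pseudoinverse of the map $X\mapsto XU$ on $\V$. This pseudoinverse has norm $(N\kappa)^{-1/2}$. Hence $\Xi$ is a centered Gaussian element of $\V$, and, for the Frobenius inner product,
\begin{equation}\label{eq:cov}
\mathrm{Cov}(\Xi)\preceq\sigma^2I,\qquad\sigma^2=\frac\gamma{N\kappa}.
\end{equation}
By scaling, assume $\sigma=1$. Write $\Lambda=\Lambda_r$, so that $\theta=216\sqrt\Lambda$ and $e^{-\Lambda}\le r/T$. We use three standard facts.
\begin{itemize}
\item[(G1)] If $\xi,\xi'$ are centered Gaussian vectors with $\mathrm{Cov}(\xi)\preceq\mathrm{Cov}(\xi')$, then $\E\phi(\xi)\le\E\phi(\xi')$ for every convex $\phi$. This follows by adding an independent Gaussian vector to $\xi$ and applying Jensen's inequality.
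\item[(G2)] If $\xi$ is Gaussian with $\mathrm{Cov}(\xi)\preceq I$ and $\phi$ is $L$-Lipschitz, then $\mathbb P\{\phi(\xi)>\E\phi(\xi)+x\}\le e^{-x^2/(2L^2)}$ for $x\ge0$~\cite{DS}.
\item[(G3)] An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$~\cite{DS}.
\end{itemize}

Two block positions belong to the same \emph{class} if they differ by a multiple of $(P,P)$. A \emph{standard array of size $h$} is an $h\times h$ array of $p\times m$ blocks that is constant on classes, with independent standard Gaussian blocks on different classes. Let $P'=\min\{P,h\}$. We claim that a standard array $S$ of size $h$, and hence any submatrix of it, satisfies
\begin{equation}\label{eq:array}
\E\min_{\|Z\|\le\tau}\|S-Z\|_F^2\le\frac{32\,mh^2}{P'}\,e^{-\Lambda P'/P},\qquad\tau=9\sqrt{h\Lambda/P}.
\end{equation}

To prove this, group the indices into consecutive sets of $P'$. Then $S$ is a submatrix of a block circulant matrix generated by $q=2\lceil h/P'\rceil-1\le4h/P'$ independent standard Gaussian blocks $S_a$ of size $pP'\times mP'$. The singular values of the circulant are those of the $q$ matrices $S(\omega)=\sum_a\omega^aS_a$, where $\omega^q=1$.

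The real and imaginary parts of $S(\omega)$ each have i.i.d.\ entries of variance at most $q$. By (G3),
\[
\E\|S(\omega)\|\le2\sqrt{2qP'(m+p)}\le6\sqrt{h\Lambda/P}.
\]
The norm $\|S(\omega)\|$ is $\sqrt q$-Lipschitz in $(S_a)$. By (G2),
\[
\mathbb P\{\|S(\omega)\|>\tau+x\}\le e^{-\Lambda P'/P}e^{-x^2/(2q)},\qquad\text{and so}\qquad
\E(\|S(\omega)\|-\tau)_+^2\le2q\,e^{-\Lambda P'/P}.
\]
Each $S(\omega)$ has at most $mP'$ singular values. Clipping the singular values of the circulant at $\tau$ thus has expected squared Frobenius cost at most $2q^2mP'e^{-\Lambda P'/P}$. Restriction to a submatrix increases neither norm, and~\eqref{eq:array} follows.

\medskip\noindent\emph{4) The term $\beta_1$.} A class of $\V$ at lag $k$ has
\begin{equation}\label{eq:class}
\nu\ge\max\Big\{1,\Big\lfloor\frac{T-k+1}P\Big\rfloor\Big\}\ge\frac{T-k+1}{2P}
\end{equation}
positions. A standard Gaussian element of $\V$ has independent classes, with entries of variance $1/\nu$. This variance is at most $4P/T$ when $k\le T/2$. By~\eqref{eq:cov}, each tile of $\Xi^{\rm near}$ of size $h$ is therefore dominated in covariance by $\sqrt{4P/T}$ times a submatrix of a standard array of size $h$.

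Project every tile onto the spectral norm ball of radius $18\sqrt{h\Lambda/T}$. By~\eqref{eq:tile}, the resulting causal matrix has multiscale norm at most $36\sqrt{\Lambda/T}\le\theta/\sqrt T$. Each level has at most $2T/h$ tiles, and $h\le T$ for nonempty levels. Using (G1), \eqref{eq:array} and $\Lambda/P\ge2$, and summing over the levels, we get
\[
\E\beta_1^2\le\sum_{\text{levels}}\frac{256\,mPh}{P'}e^{-\Lambda P'/P}
\lesssim mP\sum_{\text{levels}:\,h\le P}e^{-2h}+me^{-\Lambda}\sum_{\text{levels}:\,h>P}h
\lesssim mP+mr\lesssim r\Lambda .
\]

\medskip\noindent\emph{5) The term $\beta_2$.} We construct a Gaussian matrix $S$ that is close to a matrix of norm at most $\theta$ and satisfies $\mathrm{Cov}(\Pi S)\succeq I$ on $\mathsf K(\V)$.

Index the $T'\times T'$ corner by the distances $(a,b)\in[0,T')^2$ from its bottom row and its left column. For $h=2^iP$ with $i\ge2$ and $h\le4T$, define the squares
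\[
\Omega_{4P}=[0,4P)^2,\qquad\Omega_h=[h/8,h)^2\quad(h\ge8P),
\]
intersected with the corner. Define a second family in the same way from the top row and the right column. On each square, independently, place $\sqrt{16P/h}$ times a contiguous submatrix of a standard array of size $h$. Let $S$ be the sum of these matrices.

Consider a class with $\nu$ positions in the corner, lying on a diagonal of length $L$. In the coordinates of one of the two families, this diagonal is $a+b=L-1$. There are two cases.
\begin{itemize}
\item If $L\le4P$, take $h=4P$. Then $\Omega_h$ contains all $\nu_h=\nu$ positions of the class.
\item Otherwise, take $h$ with $h/2<L\le h$. Then $\Omega_h$ contains at least $h/4$ consecutive positions of the diagonal. It thus contains $\nu_h\ge h/(4P)$ positions of the class, while $\nu\le h/P$.
\end{itemize}
In both cases $(16P/h)\nu_h^2\ge\nu$. If $X\in\mathsf K(\V)$ has the value $x$ on this class, the class contributes at least $(16P/h)\nu_h^2\|x\|_F^2\ge\nu\|x\|_F^2$ to the variance of $\langle S,X\rangle$. Summing over classes gives $\mathrm{Var}\langle S,X\rangle\ge\|X\|_F^2$, that is, $\mathrm{Cov}(\Pi S)\succeq I$.

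The map $\mathsf K$ is a contraction, so $\mathrm{Cov}(\mathsf K(\Xi))\preceq I$. By (G1), and because $\Pi$ is a contraction,
\[
\E\beta_2^2\le\E\min_{\|Z\|\le\theta}\|S-Z\|_F^2 .
\]
Within a family, squares whose exponents $i$ are congruent modulo $3$ have disjoint rows and columns. This splits the squares into six groups. Project the matrix on each square onto the spectral norm ball of radius $\sqrt{16P/h}\,\tau=36\sqrt\Lambda$. The sum of the projections has norm at most $6\cdot36\sqrt\Lambda=\theta$. By~\eqref{eq:array} with $P'=P$,
\[
\E\beta_2^2\le6\sum_{\text{squares}}\frac{16P}h\cdot\frac{32\,mh^2}P\,e^{-\Lambda}\lesssim mTe^{-\Lambda}\le r\Lambda .
\]

\medskip\noindent\emph{6) Conclusion.} The quantity $4\beta_1+8\beta_2$ is a $12$-Lipschitz function of $\Xi$, and its mean is at most a universal constant times $\sqrt{r\Lambda}$. Combine~\eqref{eq:master} with (G2) and $r\le n$, and restore $\sigma$. With probability at least $1-\delta$,
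\[
\|\Delta\|_F\lesssim\sigma\Big(\sqrt{n\Lambda}+\sqrt{\log(1/\delta)}\Big).
\]
This is (ii). Integrating the tail and applying Jensen's inequality gives (i). \qed

\subsection{Proof of Lemma~\ref{lem:exc}}\label{app:exc}
Assume $\su=1$. For $N\ge mT$, the smallest singular value of $U$ is at least $\sqrt N-\sqrt{mT}-x$ with probability at least $1-e^{-x^2/2}$~\cite{DS}. Since $\kappa\ge\sigma_{\min}(\Sigma^N_{\rm uu})$, the first sample size suffices.

For the second, we may take $p=1$, because $\kappa$ does not depend on $p$. Then $\dim\V\le mT^2$. Let $L_\alpha$ map $X\in\V$ to its $\alpha$th scalar column, so that $\sum_\alpha L_\alpha^*L_\alpha=I$. The entries of a column belong to different classes. Hence $L_\alpha L_\alpha^*$ is diagonal, with nonzero entries $1/\nu$, and~\eqref{eq:class} gives
\[
\sum_\alpha L_\alpha L_\alpha^*\preceq wI,\qquad w=2mP\log(eT).
\]

The number $N\kappa$ is the smallest eigenvalue of a sum of $N$ independent copies of the positive semidefinite operator $M=\sum_{\alpha,\beta}g_\alpha g_\beta L_\alpha^*L_\beta$, where the $g_\alpha$ are i.i.d.\ standard Gaussian. We have $\E M=I$. The Gaussian fourth moment formula and the Cauchy--Schwarz inequality give
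\[
\E\|MX\|_F^2\le\|X\|_F^2+2\sum_{\alpha,\beta}\|L_\alpha^*L_\beta X\|_F^2\le v\|X\|_F^2,\qquad v=1+2w .
\]
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that $\E e^{-\eta M}\preceq e^{-\eta+\eta^2v/2}I$ for $\eta>0$. The matrix Laplace transform bound~\cite{Tropp} states that
\[
\mathbb P\{N\kappa\le N/2\}\le\dim\V\cdot e^{\eta N/2}\,\|\E e^{-\eta M}\|^N .
\]
For $\eta=1/(2v)$, the right side is at most $mT^2e^{-N/(8v)}$. This is at most $\delta$ at the second sample size. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $w_t=0$ and i.i.d.\ $e_t\sim\mathcal N(0,\gamma I)$, and let $\sigma_0^2=\gamma/(N\su)$. Systems with fewer than $n$ states are padded with unused states. The Kullback--Leibler divergence between the laws of $(U,Y)$ under $\G$ and $\G'$ is $\|\G-\G'\|_F^2/(2\sigma_0^2)$. For (i), it suffices to obtain each of the three terms $\log(1/\delta)$, $n(m+p)P$ and $n\log(T/r)$ separately.

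\medskip\noindent\emph{1) The confidence term.} Any test between two laws with divergence $d$ errs with probability at least $e^{-d}/4$ under one of them~\cite[Ch.~2]{Tsy}. Compare $\G=0$ with a first-order time-invariant system satisfying $\|\G'\|_F^2=2\sigma_0^2\log(1/(4\delta))$. Under one of the two, with probability at least $\delta$,
\[
\|\Delta\|_F^2\ge\tfrac14\|\G'\|_F^2\ge\tfrac16\sigma_0^2\log(1/\delta).
\]

\medskip\noindent\emph{2) A packing bound.} Suppose that we have $sq$ orthonormal matrices, arranged in $s$ groups of $q$, such that every linear combination using one matrix per group is realized in $\mathcal S$. We claim that $\|\Delta\|_F^2\gtrsim\sigma_0^2s\log(2q)$ with probability at least $\delta$ for some system in $\mathcal S$. By part 1), we may assume that $s\log(2q)\ge10$.

A choice of one signed matrix from each group is a word of length $s$ over $2q$ letters. A Hamming ball of radius $s/8$ contains at most $e^{0.38s}(2q)^{s/8}$ words. A greedy choice therefore gives $M$ words at pairwise distance greater than $s/8$, with $\log M\ge0.3\,s\log(2q)\ge3$.

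To each word, associate $a$ times the sum of its signed matrices, where $a^2=0.15\,\sigma_0^2\log(2q)$. These systems have pairwise squared distance at least $a^2s/4$. Their divergence from $\G=0$ is $a^2s/(2\sigma_0^2)\le\frac14\log M$. By Fano's inequality~\cite[Ch.~2]{Tsy}, every decoder errs with probability at least $1-\frac14-\log2/\log M\ge\frac12$ on some word. An error of the decoder that selects the system nearest to $\widehat\G$ implies $\|\Delta\|_F^2\ge a^2s/16$. This proves the claim.

\medskip\noindent\emph{3) The term $n(m+p)P$.} Suppose that $p\ge m$. Let the state be a shift register holding the last $n$ scalar entries of $(u_0,\dots,u_{t-1})$, and let $C_t$ be an arbitrary $P$-periodic sequence. The resulting matrices $\G$ form a linear space. Counting the free entries in the last $P$ block rows, and using $n\le mT$, its dimension is at least
\[
\sum_{t=T-P+1}^Tp\min\{n,mt\}\ge pn\sum_{t=T-P+1}^T\frac tT\ge\frac{n(m+p)P}4 .
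\]
If $m>p$, transposition and time reversal give a space with the same lower bound on its dimension. Apply part 2) with $q=1$ to an orthonormal basis of this space.

\medskip\noindent\emph{4) The term $n\log(T/r)$.} If $T<8n$, this term is covered by part 3). Assume that $T\ge8n$, so that $r=n$. For $1\le l\le l_0=\lfloor(T-1)/2\rfloor$, consider the time-invariant system with
\[
\G_{tj}=\sin\big(2\pi l(t-j-1)/T\big),\qquad j<t,
\]
in one fixed input-output channel, and zero in the others. It has a realization with two states. These matrices are orthogonal, since the symmetry $k\mapsto T-k$ gives
\[
\sum_{k=0}^{T-1}(T-k)\sin\frac{2\pi lk}T\sin\frac{2\pi l'k}T=\frac{T^2}4\,\mathbf 1\{l=l'\}.
\]
Normalize them and apply part 2) with $s=\lfloor n/2\rfloor\ge n/3$ and $q=\lfloor l_0/s\rfloor$. We have $2q\ge T/(2n)\ge\sqrt{T/n}$, which completes the proof of (i).

\medskip\noindent\emph{5) Unbiased estimators.} Let $\|X\|_F=1$, and suppose that $\epsilon X$ is realized in $\mathcal S$ for every $\epsilon$. As $\epsilon\to0$, the $\chi^2$ divergence of the law under $\epsilon X$ from the law under $0$ is
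\[
\chi^2_\epsilon=\E\exp\big(\epsilon^2\|XU\|_F^2/\gamma\big)-1=\epsilon^2/\sigma_0^2+O(\epsilon^4).
\]
Unbiasedness and the Cauchy--Schwarz inequality give $\epsilon^2\le\chi^2_\epsilon\,\E\langle\widehat\G,X\rangle^2$, where the expectation is taken at $\G=0$. Letting $\epsilon\to0$ yields $\E\langle\widehat\G,X\rangle^2\ge\sigma_0^2$.

Sum this inequality over an orthonormal family of such matrices $X$. For any $P$ and $T$, the sinusoids of part 4), placed in each channel, form a family of size $mp\lfloor(T-1)/2\rfloor$. For $P=T$, every causal matrix with a single nonzero entry has a realization with one state, which gives a family of size $mpT(T+1)/2$. This proves (ii). \qed

\end{document}
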